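# When Can a Posterior Be Trusted About Competitive Balance? Projection Priors Give Calibrated Gini Inference With or Without Rank Tiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gini coefficient of a league table overstates inequality, because part of the observed spread is luck. In a round robin this bias is at least of the order of the standard error, however many teams take part, and hierarchical normal priors do not in general remove it. We show that the projection prior of Li, Xu and Hu (2026), introduced to produce exact ties, does remove it. As the league grows, the posterior of the structural Gini coefficient converges in total variation to the efficient normal law of an oracle who knows the true ranking. One choice of prior achieves this both when abilities come from any compactly supported density of bounded variation and when they form finitely many tiers. No correction is applied and no density is estimated. The results also cover binomial and normal means. We then determine what the posterior tiers mean. True tiers are recovered up to a vanishing fraction of teams. When there are no true ties, the posterior still reports them, and the number of tiers follows an explicit formula that depends on the prior scale but not on the number of matches.

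## 1 Introduction

Inequality among many noisily measured units is studied for teams, teachers, hospitals and firms. Individual estimates are too dispersed, and shrunken estimates are not dispersed enough (Louis, 1984). The error in each unit is small, but it does not average out of a dispersion index. This is the incidental parameter problem of Neyman and Scott (1948). Bayesian inference does not avoid it automatically: Stein (1959) showed that credible intervals for a sum of squared means can have coverage near zero.

Existing remedies are designed around the bias. Jochmans and Weidner (2024) give analytic and jackknife corrections for the distribution function of latent effects with a smooth density. Arellano and Bonhomme (2009) characterize bias-reducing priors for common parameters in panels, and Yan et al. (2026) extend this approach to two-way effects. In fixed dimension, probability matching priors solve a differential equation tied to the parameter of interest (Stein, 1985; Tibshirani, 1989). General Bernstein–von Mises theorems for functionals require the prior to tolerate a shift in the efficient direction (Castillo and Rousseau, 2015). The Gini coefficient of a league poses two further difficulties. It is not differentiable at ties, and its bias has different orders with and without them.

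A separate literature builds ties into ranking models (Masarotto and Varin, 2012; Pearce and Erosheva, 2025). Following Xu and Duan (2023), Li, Xu and Hu (2026) project a Gaussian vector onto a graph-fused $\ell_1$ polytope with a random radius. They use the posterior to judge whether balance has changed and which teams share a tier. Their theory mainly concerns the geometry of the prior. It leaves open whether either posterior judgment is reliable in repeated sampling.

This paper makes three contributions. First, we prove a Bernstein–von Mises theorem for their structural Gini coefficient, with no bias and with oracle variance, in both untied and tiered leagues. We know of no earlier procedure shown to have this property in both cases. Second, we compute the biases of the league table and of the unprojected normal prior, which shows that the projection is responsible. Third, we describe the posterior tiers in both cases. In an untied league the ties are spurious, yet the mechanism that creates them is what calibrates the index.

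Several ingredients have precedents. The projection path is that of one-dimensional convex clustering (Radchenko and Mukherjee, 2017), and cluster counts for the closely related sticky gravitational gas were studied by Vysotsky (2008). Our volume formula rests on the classical volume of the permutohedron (see Postnikov, 2009). Our integration by parts is a nonsmooth form of Stein's (1985) matching argument. Rosa (2026) also derives Bernstein–von Mises theorems by Stein's method.

## 2 Motivating Problem

**Data structure.** There are $N$ teams with abilities $\theta\in\mathbb R^N$. We consider two sampling models.

**(T) Tournament.** Each pair plays $L$ independent matches, with $L$ fixed. Team $i$ earns a share $x$ against team $j$, which earns $1-x$, with probability proportional to $e^{(\theta_i-\theta_j)x}\nu(x)$. Here $\nu$ is a known nondegenerate distribution on finitely many points of $[0,1]$, symmetric about $1/2$. This includes the model of Bradley and Terry (1952) and Davidson's (1970) model with draws. Let $\sigma(\theta_i-\theta_j)$ be the expected share. Each team plays $m=L(N-1)$ matches, and $Y_i$ is its average share.

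**(I) Independent units.** $Y_i$ is the mean of $m$ independent observations. These are either all Bernoulli with log odds $\theta_i$ or all $\mathsf N(\theta_i,1)$. We assume $N^{2/3+\epsilon}\le m=O(N)$ for some $\epsilon>0$.

In both models $Y$ is sufficient. Put $s=m^{-1/2}$ and $w(\theta)=\mathbb E_\theta Y$, and define
$$R(x)=\sum_{i<j}|x_i-x_j|,\qquad q_i(x)=\sum_j\operatorname{sgn}(x_i-x_j),\qquad G(\theta)=\frac{2R(w(\theta))}{N^2}.$$
For Bradley–Terry data, $G$ is exactly the structural Gini coefficient of Li, Xu and Hu. In (I) it is the Gini mean difference of the unit means. A *tier* of $\theta$ is a maximal set of teams with equal abilities. Since $w(\theta)$ is ordered as $\theta$ is, $R(w(\theta))=\langle w(\theta),q(\theta)\rangle$.

The true abilities $\theta^*$ satisfy one of two assumptions, and $N\to\infty$.

**Assumption 2.1 (Untied league).** The $\theta_i^*$ are independent draws from a density $f$ of bounded variation, supported in $[-M,M]$.

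**Assumption 2.2 (Tiered league).** The vector $\theta^*\in[-M,M]^N$ has a fixed number $K\ge2$ of tiers. The gaps between tiers, and the fraction of teams in each, are bounded away from zero. Also $m\asymp N$, which is automatic in (T).

Model (T) is translation invariant, so there we take $f$, or the tiered vector $\theta^*$, to have mean zero. Under Assumption 2.1 write $F$ for the distribution function and $\Gamma=\iint|x-y|f(x)f(y)\,dx\,dy$.

**An oracle benchmark.** An analyst who knew the true ranking, including its ties, would know $q^*=q(\theta^*)$ and could use
$$\widehat G=2N^{-2}\langle Y,q^*\rangle,\qquad \mathrm{se}^2=\operatorname{Var}_{\theta^*}\widehat G\asymp (Nm)^{-1}.$$
This estimator is unbiased for $G(\theta^*)$. It is linear in the canonical statistic, so it attains the Cramér–Rao bound of the model in which the ranking is known. The table index $G_{\rm tab}=2R(Y)/N^2$ replaces the true ranking by the observed one. This suggests three questions.

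- **(Q1)** *Can a posterior match the oracle without knowing the ranking, the ability distribution, or whether there are tiers?*
- **(Q2)** *Does the table, or an ordinary hierarchical prior, already do so?*
- **(Q3)** *Are the tiers reported by the posterior real?*

## 3 A Geometric Framework for Calibrated Inference

### 3.1 The projection prior

Draw $\beta\sim\mathsf N(0,\tau^2I_N)$ and an independent radius $r$ with density $\rho$. Let $\theta$ be the Euclidean projection of $\beta$ onto $\{R\le r\}$. We write $\Pi$ for this prior.

The density $\rho$ is fixed, positive and continuously differentiable on $[0,\infty)$, with $|(\log\rho)'(r)|\le C/(1+r)$. The scale may depend on $N$, subject to $\tau_0\le\tau\le(\log N)^a$ for fixed $\tau_0,a>0$. The single-season complete-graph prior of Li, Xu and Hu has this form, with $\rho(r)\propto(b_r+r)^{-a_r-1}$. They also center $\theta$, which in (T) changes neither the likelihood, nor $G$, nor the tiers.

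Let $P_\lambda\beta$ minimize $\frac12\|\theta-\beta\|^2+\lambda R(\theta)$.

**Lemma 3.1 (The radius moves abilities along their ranks).** *For $0<r<R(\beta)$, the projection equals $P_\lambda\beta$ for a unique $\lambda>0$, and $R(\theta)=r$. The path is continuous and has finitely many affine pieces. On each piece $q=q(\theta)$ is constant and*
$$\frac{d\theta}{dr}=\frac{q}{\|q\|^2},\qquad \frac{dr}{d\lambda}=-\|q\|^2 .$$

When $r\ge R(\beta)$ we have $\theta=\beta$ and set $\lambda=0$. Throughout, $\Lambda=N\lambda$.

**Lemma 3.2 (Forest formula).** *Divide $\mathbb R$ into cells of length $h$ and assign each team to a cell, with $n_z$ teams in cell $z$. Consider the set of $\beta$ for which $P_\lambda\beta$ follows this assignment and has $k_z$ tiers in cell $z$. Its volume is*
$$\prod_{z:n_z>0}\binom{n_z-1}{k_z-1}h^{k_z}(2\lambda n_z)^{n_z-k_z}.$$
*Summing over the $k_z$ gives $\prod_{z:n_z>0}h(h+2\lambda n_z)^{n_z-1}$.*

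### 3.2 Calibration of the structural Gini coefficient

Under Assumption 2.1, put $\tau_f^2=\Gamma/(4\int f^2)$. Our main result answers (Q1).

**Theorem 3.3 (Calibration and efficiency).** *In model (T) or (I), suppose that either*

*(a) Assumption 2.1 holds and $\liminf\tau>\tau_f$, or*

*(b) Assumption 2.2 holds and $\tau/(\log N)^2\to\infty$.*

*Then*
$$\big\|\Pi(G\in\cdot\mid Y)-\mathsf N(\widehat G,\mathrm{se}^2)\big\|_{\rm TV}\xrightarrow{P}0,\qquad \frac{\widehat G-G(\theta^*)}{\mathrm{se}}\xrightarrow{d}\mathsf N(0,1).$$
*In particular, the single choice $\tau=(\log N)^3$ works under both assumptions.*

**Corollary 3.4 (Changes in balance).** *Equal-tailed $1-\alpha$ credible intervals cover $G(\theta^*)$ with probability tending to $1-\alpha$, and asymptotically they have the oracle length. The same holds for the change in $G$ between two seasons with independent matches and independent priors, provided each season satisfies (a) or (b).*

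The two seasons need not share a hierarchy or an ability distribution. In a round robin, changes of larger order than $1/N$ are detected with probability tending to one.

Two facts explain the theorem. By Lemma 3.1, the likelihood score for $r$ is proportional to $\langle Y,q(\theta)\rangle-R(w(\theta))$. The posterior of $G$ is therefore centered at the oracle formula, with posterior ranks in place of true ranks. The second fact concerns the *discordance*
$$D(\theta)=R(Y)-\langle Y,q(\theta)\rangle,$$
which measures how far a ranking disagrees with the table. We prove that a posterior ranking has the same discordance as the true ranking, up to an error that is negligible on the scale of the standard error. The substitution of ranks therefore causes no bias.

### 3.3 Comparison with existing balance measures

The answer to (Q2) is negative.

**Theorem 3.5 (Bias without the projection).** *Consider model (T) or (I).*

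*(i) Under Assumption 2.1, $G_{\rm tab}=\widehat G+2m^{-1}\int f^2+o_P(\mathrm{se})$. Under Assumption 2.2, $G_{\rm tab}-\widehat G\ge c\sqrt N\,\mathrm{se}$ with probability tending to one, for some $c>0$.*

*(ii) Replace the projection prior by $\theta\mid\tau\sim\mathsf N(0,\tau^2I_N)$, with any hyperprior for $\tau$ on a compact subset of $(0,\infty)$. Under Assumption 2.1, the posterior law of*
$$\frac{G-\widehat G-m^{-1}\left(4\int f^2-\Gamma/\tau^2\right)}{\mathrm{se}}$$
*converges to $\mathsf N(0,1)$ in total variation, in probability.*

The normal prior is thus biased upward exactly when $\tau>\tau_f$, the range in which its projection is calibrated. In a round robin, both biases become arbitrarily many standard errors if $f$ has two sufficiently narrow modes. In (I) with $m=o(N)$, the coverage of table-based intervals of oracle length tends to zero. So does that of credible intervals from a normal prior with fixed $\tau\ne\tau_f$.

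## 4 Rank Tiers Under the Posterior

We turn to (Q3). If $\tau>\tau_f$, let $\Lambda_*>0$ be the unique solution of
$$\int\frac{2f^2}{1+2\Lambda_* f}=\frac1{\tau^2}\Big(\frac\Gamma2+\frac{\Lambda_*}3\Big).\tag{4.1}$$
Otherwise put $\Lambda_*=0$.

**Theorem 4.1 (Tiers in an untied league).** *Under Assumption 2.1, the following holds with posterior probability tending to one. The number $\mathcal N$ of tiers satisfies*
$$\Big|\frac{\mathcal N}N-\int\frac f{1+2\Lambda_*f}\Big|\le N^{-1/10}.$$
*No tier has more than $N^{2/3+o(1)}$ teams, and the number of tied pairs is $o(N^2s)$.*

For a uniform density with standard deviation $\varsigma<\tau$, the integral equals $\varsigma/\tau$. Doubling the prior scale halves the number of tiers, while doubling the number of matches leaves it unchanged to first order. Moreover, order $N^2s$ pairs of teams are within one noise unit $s$ of each other, and a posterior draw ties almost none of them. Its small tiers are therefore not the groups of teams that the data fail to separate.

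**Theorem 4.2 (Recovery of true tiers).** *Under Assumption 2.2, the following holds with posterior probability tending to one. Teams in different true tiers are strictly and correctly ordered. All but $C\sqrt N(\log N)/\tau$ members of each true tier share a single tier of $\theta$. In addition, for fixed $\tau$, $|G-G(\theta^*)|$ is of order at most $(\log N)^2/N$ in posterior probability.*

## 5 Discussion

The projection prior was proposed as a way to generate ties. It also acts as a matching prior for the structural Gini coefficient when the number of nuisance parameters grows with the data. The results support using a diffuse auxiliary scale and comparing seasons through $G$, which can be computed from existing posterior draws. They do not support interpreting the number of tiers on its own.

The results have limitations. They are asymptotic in $N$, and we give no error bound for a league of twenty teams. They cover two classes of leagues, but not mixtures of large tiers with a continuous component. In (T) the calibrated quantity is $G$, and we make no claim for the radius on the log-odds scale. The proofs use an exponential family, so they do not cover the ordered-logit likelihood fitted by Li, Xu and Hu, and we do not analyze their pooling of radii across seasons. A natural next question is whether every smooth rank-weighted inequality index is calibrated by projection onto its own polytope.

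# Supplementary Material

## A Geometry and General Tools

Constants $C,c>0$ do not depend on $N$ or $\tau$, and $N$ is large. We write $\mathbb P^*$ for the true law of $(\theta^*,Y)$. The marginal densities of $Y$ under the truth and under the prior are $p^*$ and $p^\Pi$. An event is *negligible* if $N^b$ times its posterior probability tends to zero in $\mathbb P^*$-probability, for every $b$.

### A.1 The projection

**Proof of Lemma 3.1.** We have $\theta=P_\lambda\beta$ if and only if
$$\beta\in\theta+\lambda q(\theta)+\lambda Z_\theta,\qquad Z_\theta=\sum_{i<j:\ \theta_i=\theta_j}[-1,1](e_i-e_j).\tag{A.1}$$
Elements of $Z_\theta$ sum to zero on each tier. Hence $\theta+\lambda q$ is obtained by averaging $\beta$ within tiers. By convexity, the values of $\lambda$ giving a specified ordered partition form an interval. On it, $d\theta/d\lambda=-q$ and $dR/d\lambda=-\|q\|^2$. The minimizer is continuous in $\lambda$, so $R$ decreases strictly from $R(\beta)$ until it reaches zero. Finally, $P_\lambda\beta$ is the projection of $\beta$ onto $\{R\le R(P_\lambda\beta)\}$. ∎

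Let $\gamma$ be the density of $\beta$. The lemma gives
$$\Pi(d\beta,d\lambda)=\gamma(\beta)\,d\beta\,\Big\{\rho(R(\theta))\|q\|^2\,d\lambda+\delta_0(d\lambda)\int_{R(\beta)}^\infty\rho\Big\}.\tag{A.2}$$
Averaging (A.1) over the top and bottom tiers shows that $\|\theta\|_\infty\le\|\beta\|_\infty$. On $\{\|\beta\|_\infty\le3N\}$, the coefficient of $d\lambda$ vanishes for $\lambda>6N$. It is at most $N^C$, and at least $N^{-C}$ when $\theta$ is not constant.

**Proof of Lemma 3.2.** Fix the partition into tiers. The sets (A.1) are disjoint for different $\theta$. For each ordering of the tiers, their union is a translated orthogonal product of the set of admissible $\theta$ with $\lambda Z_\theta$.

The permutohedron $\sum_{i<j\le n}[0,1](e_i-e_j)$ has $(n-1)$-dimensional volume $n^{n-2}\sqrt n$. The common value of a tier of size $n$ sweeps out a segment of length $h\sqrt n$. After summing over orderings, this tier contributes the factor $h(2\lambda)^{n-1}n^{n-1}$.

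There are $n^{n-1}$ rooted trees on $n$ labelled vertices. Summing over partitions within cell $z$ therefore counts rooted forests with $k_z$ trees, of which there are $\binom{n_z-1}{k_z-1}n_z^{n_z-k_z}$. ∎

### A.2 The likelihood

In both models,
$$\nabla\log p_\theta(Y)=\frac{Y-w(\theta)}{s^2},\qquad \operatorname{Cov}_\theta Y=s^2\nabla w(\theta),\qquad 0\preceq\nabla w\preceq I .$$
Hence $\mathrm{KL}(p_\theta\|p_{\theta'})\le\|\theta-\theta'\|^2/(2s^2)$. Also $cN^{-1/2}\le s\le N^{-1/3-\epsilon/2}$, where $\epsilon=1/4$ in (T).

We can write $w_i(\theta)=W_\theta(\theta_i)$, with $0<W_\theta'\le1$ and $|W_\theta''|\le C$. In (I), $W_\theta$ is the logistic function or the identity. In (T),
$$W_\theta(t)=\frac{\sum_j\sigma(t-\theta_j)-1/2}{N-1}.$$
If half the teams lie in $[-M,M]$, then $W_\theta'\ge c$ on $[-M-1,M+1]$.

Put $\omega=N^2\mathrm{se}/2$. Since $\theta^*$ is bounded and $q^*\perp\mathbf 1$,
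$$\omega^2=s^2q^{*\top}\nabla w(\theta^*)q^*\asymp s^2\|q^*\|^2\asymp s^2N^3.$$
Given $\theta^*$, the variable $\langle Y,q^*\rangle$ is either normal or a sum of independent terms bounded by $2Ns^2=o(\omega)$. This proves the second limit in Theorem 3.3. Corollary 3.4 follows from the two limits and the independence of the seasons.

Define
$$\zeta=\frac{Y-w(\theta)}s,\qquad A=\log N,\qquad O=\{i:|\zeta_i|>A\},\qquad \Xi=\sum_{i\in O}\zeta_i^2 .$$
Hoeffding's lemma, or normality, gives $\mathbb E_\theta e^{\langle u,\zeta\rangle}\le e^{\|u\|^2/2}$. Averaging over a Gaussian $u$ gives $\mathbb E_\theta\exp(\frac14\sum_{i\in S}\zeta_i^2)\le2^{|S|/2}$ for every set $S$. Since $\Xi/8\le\Xi/4-|O|A^2/8$, summing over the possible sets $O$ yields
$$\mathbb E_\theta e^{\Xi/8}\le(1+\sqrt2e^{-A^2/8})^N\le2.\tag{A.3}$$
Also $\|Y-w(\theta^*)\|_\infty\le As$ with $\mathbb P^*$-probability tending to one.

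**Lemma A.1 (Localization).** *Suppose $x\in[-M,M]^N$, $\|Y-w(x)\|_\infty\le As$ and $\Xi\le A^2N$. Then there is $t$ such that $|\theta_i-t-x_i|\le C_0As$ for all $i\notin O$. In (I), $t=0$. In (T), $t$ is a median of the $\theta_i-x_i$, rounded to a multiple of $1/N$.*

*Proof.* Let $e=w(\theta)-w(x)$. Then $|e_i|\le2As$ off $O$, which settles (I). Also $\|e\|\le3As\sqrt N$.

In (T), let $t$ be the median and let $\chi_i$ be $\theta_i-x_i-t$ clipped to $[-1,1]$. For $|u|\le2M$ we have $|\sigma(u+d)-\sigma(u)|\ge c\min(|d|,2)$. Therefore
$$\langle e,\chi\rangle=\frac1{N-1}\sum_{i<j}\{\sigma(\theta_i-\theta_j)-\sigma(x_i-x_j)\}(\chi_i-\chi_j)\ge\frac cN\sum_{i<j}(\chi_i-\chi_j)^2\ge\frac c2\|\chi\|^2 .$$
The last step holds because $\chi$ has median zero, and a mean is within one standard deviation of a median.

Thus $\|\chi\|\le CAs\sqrt N$, and $\sup_u|W_\theta(u+t)-W_x(u)|\le\|\chi\|_1/(N-1)\le CAs$. For $i\notin O$ this gives $|W_x(\theta_i-t)-W_x(x_i)|\le CAs$. The lower bound on $W_x'$ finishes the proof, since rounding costs at most $1/N$. ∎

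### A.3 From prior bounds to posterior bounds

Fix $\Theta\subset[-M,M]^N$ with $\mathbb P^*(\theta^*\in\Theta)\to1$. Given $Y$, choose $x\in\Theta$ with $\|Y-w(x)\|_\infty\le As$ whenever one exists. In (T), statements about the location of a posterior draw refer to $(\beta-t\mathbf 1,\theta-t\mathbf 1)$, with $t$ as in Lemma A.1. All our final conclusions in (T) are translation invariant.

Let $\gamma^\sharp(\beta)=\max_t\gamma(\beta+t\mathbf 1)$ in (T), and $\gamma^\sharp=\gamma$ in (I). Define the measure $\Pi^\sharp$ by putting $\gamma^\sharp$ in (A.2).

Let $\mathcal A_k$ be the event that $\|\beta\|_\infty\le3N$ and that $\theta$ is within $C_0As$ of some vector in $\Theta$ in all but at most $k$ coordinates. Given numbers $J_N\le C$ and $\Delta\in[A^2,N]$, say that an event $B$ for $(\beta,\lambda)$ *has cost $u$* if
$$\Pi^\sharp(B\cap\mathcal A_k)\le\exp(-NJ_N+\Delta+kA^2/32-u)\qquad\text{for all }k\le N/A.$$

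**Proposition A.2 (Transfer).** *Suppose that the whole space has cost $0$ and that*
$$\mathbb P^*\{p^*(Y)\le e^{NJ_N+\Delta}p^\Pi(Y)\}\to1.\tag{A.4}$$
*Then the following events are negligible:*

*(i) any event of probability at most $e^{-C_1N}$ under the Bayesian model, for a large enough constant $C_1$;*

*(ii) any event of cost $3\Delta$;*

*(iii) any event $\{Y\in B_\theta\}$ with $\sup_\theta\mathbb P_\theta(Y\in B_\theta)\le e^{-6\Delta}$.*

*Moreover, $\mathbb E(\|\zeta\|^2\mid Y)\le N^3$ with probability tending to one.*

*Proof.* Let $\mathcal Y$ be the set of data that satisfy the inequality in (A.4) and admit a choice of $x$. Then $\mathbb P^*(\mathcal Y)\to1$. Write $\mathbb E^\Pi$ for expectation under the Bayesian joint law. Every nonnegative function $V$ of parameters and data satisfies
$$\mathbb E^*\{1_{\mathcal Y}\,\mathbb E(V\mid Y)\}\le e^{NJ_N+\Delta}\,\mathbb E^\Pi(1_{\mathcal Y}V).$$
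This proves (i). The moment bound follows by taking $V=\|\zeta\|^21\{\|\zeta\|>N\}$ and using $\mathbb E_\theta e^{\|\zeta\|^2/4}\le2^{N/2}$.

By (i) and (A.3), we may restrict to $\|\beta\|_\infty\le N$ before translation and to $\Xi\le CN$. Then $k=|O|\le N/A$, and Lemma A.1 places the translated draw in $\mathcal A_k$. There are at most $3N^2$ possible translations. The joint law of the translated draw and $Y$ is therefore bounded by $3N^2\,\Pi^\sharp(d\beta,d\lambda)\,\mathbb P_\theta(dY)$. By (A.3),
$$\mathbb P_\theta(Y\in B_\theta,\ |O|=k)\le\{2e^{-kA^2/8}\,\mathbb P_\theta(Y\in B_\theta)\}^{1/2}.$$
In case (ii), take $B_\theta$ to be the whole sample space. Summing over $k$ bounds the expected posterior probability in either case by $CN^2e^{-\Delta}$. This is smaller than every power of $1/N$. ∎

By (iii) and (A.3), outside a negligible event,
$$\Xi\le50\Delta\quad\text{and}\quad(\beta,\lambda)\in\mathcal A_k\ \text{ for some }k\le50\Delta/A^2.\tag{A.5}$$
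Applying Lemma A.1 with $x=\theta^*$ also shows that
$$\text{$\theta$, translated in (T), is within $o(1)$ of $\theta^*$ in all but $o(N)$ coordinates.}\tag{A.6}$$

### A.4 Integration by parts in the radius

Put $U=(G-\widehat G)/\mathrm{se}=\{R(w(\theta))-\langle Y,q^*\rangle\}/\omega$.

**Proposition A.3.** *Assume the hypotheses of Proposition A.2. Suppose that, outside a negligible event,*
$$\lambda>0,\qquad\|q-q^*\|=o(N^{3/2}),\qquad|\langle Y,q-q^*\rangle|\le b_N\omega .$$
*Then $|U|$ is of order at most $1+b_N$ in posterior probability. If $b_N\to0$, the posterior law of $U$ tends to $\mathsf N(0,1)$ in total variation, in probability.*

*Proof.* Let $\varphi$ be bounded and Lipschitz, and let $\psi(r)=\min(r,1)$. For fixed $\beta$, the function $r\mapsto\psi(r)\varphi(U)p_\theta(Y)\rho(r)$ is locally absolutely continuous and vanishes at $0$ and at $\infty$. Its derivative therefore integrates to zero. Use Lemma 3.1 and the identity
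$$\langle Y-w(\theta),q\rangle=\langle Y,q-q^*\rangle-\omega U.$$
After integrating over $\beta$ and multiplying by $s^2\|q^*\|^2/\omega$, we find that the posterior mean of
$$\psi(r)1_{\{\lambda>0\}}\frac{\|q^*\|^2}{\|q\|^2}\left\{\frac{s^2q^\top\nabla w(\theta)q}{\omega^2}\varphi'(U)-\Big(U-\frac{\langle Y,q-q^*\rangle}{\omega}\Big)\varphi(U)\right\}+\frac{s^2\|q^*\|^2}{\omega}\frac{(\psi\rho)'(r)}{\rho(r)}\varphi(U)$$
is zero. The chain rule applies to a Lipschitz $\varphi$ because $dU/dr>0$ on each piece with $\lambda>0$.

The display is bounded by $N^C(1+\|\zeta\|)$. By Cauchy–Schwarz, negligible events contribute $o_P(1)$ to its mean.

Let $\mathcal G$ be the event on which the hypotheses and (A.6) hold. On $\mathcal G$ we have $r=R(\theta)\ge cN^2$, so the last term is $O(sN^{-1/2})$. Both $\|q^*\|^2/\|q\|^2$ and $s^2q^\top\nabla w(\theta)q/\omega^2$ tend to one on $\mathcal G$. For the second ratio, replace $q$ by $q^*$ using $\nabla w\preceq I$. Then replace $\theta$ by $\theta^*$ using (A.6) and $|q_i^*|\le N$. Hence
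$$\mathbb E\big[1_{\mathcal G}\big\{(1+o(1))\varphi'(U)-(1+o(1))(U+O(b_N))\varphi(U)\big\}\mid Y\big]=o_P(1).$$

Taking $\varphi=\tanh$ proves the first claim. For a Borel set $B$, the equation $\varphi'(u)-u\varphi(u)=1_B(u)-\mathsf N(0,1)(B)$ has a solution with $|\varphi|,|\varphi'|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). This solution also satisfies $|u\varphi(u)|\le3$. Substituting it proves the second claim, uniformly in $B$. ∎

## B Proofs for Untied Leagues

Set
$$h=N^{-2/3},\qquad\eta=N^{-1/3}\log N,\qquad\bar\eta=N^{-1/3}(\log N)^{2a+2}.$$
Let $F_\theta$ be the empirical distribution function of $\theta$, and let $\hat f$ be its histogram density on cells of length $h$. Call $\theta$ *regular* if
$$\|F_\theta-F\|_\infty\le\bar\eta,\qquad\mathcal H:=\int\min\{(\hat f-f)^2,|\hat f-f|\}\le\bar\eta .$$
The true vector is regular with probability tending to one, since its histogram satisfies $\mathbb E\|\hat f-f\|_2^2\le(Nh)^{-1}+Ch$.

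Let $\Theta$ consist of the $x\in[-M,M]^N$ with
$$\|F_x-F\|_\infty\le AN^{-1/2},\qquad\Big|\frac1N\sum_i\log f(x_i)-\int f\log f\Big|\le\eta .$$
Then $\mathbb P^*(\theta^*\in\Theta)\to1$. For $x\in\Theta$ and a function $g$ of total variation $V$, integration by parts gives $|N^{-1}\sum g(x_i)-\int gf|\le CVAN^{-1/2}$.

### B.1 The posterior is regular

Define $\Psi(u)=u\log\{u/(1+2\Lambda u)\}$, $T_\Lambda(x)=x+\Lambda\{2F(x)-1\}$ and
$$J(\Lambda)=\int\Psi(f)+\tfrac12\log(2\pi\tau^2)+\frac1{2\tau^2}\int T_\Lambda^2f .$$
Then $J''\ge1/(3\tau^2)$, and $J'=0$ is equation (4.1). So $\Lambda_*$ minimizes $J$ on $[0,\infty)$. Put $J_N=J(\Lambda_*)\le J(\tau)\le C$.

Jensen's inequality gives $\int\Psi(f)\ge-\log(2M+2\Lambda)$, and $\int T_\Lambda^2f\ge\Lambda^2/3$. Consequently
$$1+\Lambda^2/\tau^2\le C\{1+J(\Lambda)-J_N\}.\tag{B.1}$$
In particular $\Lambda_*\le C\tau$.

**Lemma B.1.** *The hypotheses of Proposition A.2 hold with $\Delta=CN\eta$. Outside a negligible event, $\theta$ is regular and $|\Lambda-\Lambda_*|\le C\tau\sqrt\eta$.*

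*Proof.* **Step 1: the Gaussian factor.** On $\mathcal A_k$, with reference vector $x\in\Theta$, we have $\|F_\theta-F\|_\infty\le C(\eta+k/N)$. By (A.1), every nonexceptional coordinate satisfies
$$\beta_i=T_\Lambda(x_i)+O\{(1+\Lambda)(\eta+k/N)\}.$$
Dropping the exceptional coordinates from the sum of squares gives
$$-\log\gamma^\sharp(\beta)\ge N\Big\{J(\Lambda)-\int\Psi(f)\Big\}-C(1+\Lambda^2/\tau^2)(N\eta+k).\tag{B.2}$$
In (T), maximizing over translations does not affect this bound, because $\int T_\Lambda f=0$. When $k=0$, the same calculation gives the matching upper bound for $-\log\gamma(\beta)$.

**Step 2: the marginal likelihood.** Let $\mathbf z$ be the cell assignment of $\theta^*$. By Bayes' formula,
$$\frac{p^*(Y)}{p^\Pi(Y)}=\frac{\mathbb P^*(\mathbf z)}{\Pi(\mathbf z)}\cdot\frac{p^*(Y\mid\mathbf z)}{p^\Pi(Y\mid\mathbf z)}\cdot\frac{\Pi(\mathbf z\mid Y)}{\mathbb P^*(\mathbf z\mid Y)}.$$
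The third factor has mean at most one. By convexity of KL, the logarithm of the second has mean at most $Nh^2/(2s^2)=O(N^{2/3})$. Its negative part has mean at most one. Both factors are therefore at most $e^{N\eta}$ with probability tending to one.

Let $\bar f$ be the cell average of $f$. Since $\mathbb E\prod_i(\bar f/f)(\theta_i^*)\le1$, with probability tending to one
$$\log\mathbb P^*(\mathbf z)\le N\log h+N\int f\log f+2N\eta .$$

Now take $\Lambda\in(\Lambda_*,\Lambda_*+1/N]$ and put $\Upsilon(u)=u\log(1+2\Lambda u)$. At most $C/h$ cells are occupied. By Lemma 3.2, the set of $\beta$ giving $\mathbf z$ has log volume at least $N\log h+N\int\Upsilon(\hat f)-CN\eta$. The function $\Upsilon$ is convex, and $\Upsilon'(f)$ has variation at most $C\tau$. Hence, for $\theta^*\in\Theta$,
$$\int\Upsilon(\hat f)\ge\int\Upsilon(f)+\int\Upsilon'(f)(\hat f-f)\ge\int\Upsilon(f)-\eta .$$
Step 1 and (A.2) now give $\log\{\mathbb P^*(\mathbf z)/\Pi(\mathbf z)\}\le NJ_N+CN\eta$. This proves (A.4).

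**Step 3: the entropy of a histogram.** Fix $\lambda\le6N$ and a histogram $\hat f$ that occurs on $\mathcal A_k$. At most $\prod_z(N/n_z)^{n_z}$ assignments produce it. By Lemma 3.2, their total volume is at most $\exp\{-N\int\Psi(\hat f)\}$.

On $[-4N,4N]$, define
$$\tilde f(t)=N^{-2}+\sup\{f(u):|u-t|\le(C_0+1)\eta\}.$$
Bounded variation gives $\|\tilde f-f\|_1\le C\eta$. Direct calculation gives
$$\Psi'(u)=\log\frac u{1+2\Lambda u}+\frac1{1+2\Lambda u},\qquad\Psi''(u)=\frac1{u(1+2\Lambda u)^2}.$$
Thus $\Psi$ is convex, with $\Psi''\ge c/(1+\Lambda)^2$ on $(0,\|\tilde f\|_\infty+1]$. Expand $\Psi$ around $\tilde f$, and use that $\min(u^2,|u|)$ is Lipschitz to replace $\tilde f$ by $f$ in the remainder. This gives
$$\int\Psi(\hat f)\ge\int\Psi'(\tilde f)\hat f-\int\frac{\tilde f}{1+2\Lambda\tilde f}+\frac{c\,\mathcal H}{(1+\Lambda)^2}-C\eta .$$

On the cell of a nonexceptional team $i$ we have $\tilde f\ge f(x_i)$. Everywhere, $\Psi'(\tilde f)\ge-CA$ and $\Psi'(f)\le C$. Hence the first integral is at least $N^{-1}\sum_i\Psi'(f(x_i))-CAk/N$. The function $\Psi'(f)-\log f$ has variation at most $C\Lambda$, and $\Lambda AN^{-1/2}\le(1+\Lambda^2/\tau^2)\eta$. Since $x\in\Theta$, we conclude that
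$$\int\Psi(\hat f)\ge\int\Psi(f)+\frac{c\,\mathcal H}{(1+\Lambda)^2}-C(1+\Lambda^2/\tau^2)\eta-CAk/N.\tag{B.3}$$

**Step 4: conclusion.** Combine (B.1)–(B.3), using $N\eta+k=o(N)$. For fixed $\lambda$ and $\hat f$, the volume times the supremum of $\gamma^\sharp$ on $\mathcal A_k$ is at most
$$\exp\Big[-NJ_N-N\Big\{\frac{J(\Lambda)-J_N}2+\frac{c\,\mathcal H}{(1+\Lambda)^2}\Big\}+CN\eta+CAk\Big].\tag{B.4}$$
There are at most $(N+1)^{C/h}N^{Ck}$ histograms on $\mathcal A_k$, and integration over $\lambda$ adds a factor $N^C$. Both factors are absorbed by the last two terms, and $CAk\le kA^2/32$.

So the whole space has cost $0$ for $\Delta=CN\eta$ with $C$ large. The event that the expression in braces exceeds $3\Delta/N$ has cost $3\Delta$. Outside it, $|\Lambda-\Lambda_*|\le C\tau\sqrt\eta$ and $\mathcal H\le C\tau^2\eta\le\bar\eta$. The bound on $F_\theta$ follows from (A.5). ∎

### B.2 All regular vectors have the same discordance

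**Lemma B.2.** *Let $\theta$ be regular and $N^{-1/2}A^{-3}\le\ell\le N^{-1/3}$. Suppose $0\le\kappa(t,u)\le C\ell^{-1}e^{-c|t-u|/\ell}$ and $\int\kappa(t,u)\,du=1$. Then both*
$$\iint\kappa(t,u)\hat f(t)\hat f(u)\,dt\,du\qquad\text{and}\qquad\frac{\#\{(i,j):i\ne j,\ |\theta_i-\theta_j|\le\ell\}}{2\ell N^2}$$
*equal $\int f^2+O(N^{-1/6+o(1)})$.*

*Proof.* Write $\hat f=f+g_1+g_2$, where $\|g_1\|_1\le\bar\eta$, $\|g_2\|_2^2\le\bar\eta$ and $|g_2|\le1$. The term with two factors $g_1$ is $O(\bar\eta^2/\ell)$. Terms with one factor $g_1$ are $O(\bar\eta)$. The remaining terms involving $g_2$ are $O(\sqrt{\bar\eta})$ by Young's inequality. The main term is $\int f^2+O(\ell)$, since $\|f(\cdot+u)-f\|_1\le C|u|$.

For the count, apply this to indicator kernels of half-widths $\ell\pm2h$. The additional errors are $O(h/\ell+1/(N\ell))$. ∎

**Lemma B.3.** *Uniformly over regular $\theta$, with $\mathbb P_\theta$-probability at least $1-e^{-N\bar\eta}$,*
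$$D(\theta)=N^2s^2\int f^2+o(sN^{3/2}).$$

*Proof.* Write $D=\sum_{i<j}D_{ij}$, where
$$D_{ij}=|Y_i-Y_j|-\operatorname{sgn}(\theta_i-\theta_j)(Y_i-Y_j).$$
Since $w$ and $\theta$ have the same order,
$$0\le D_{ij}\le2s|\zeta_i-\zeta_j|\,1\{s|\zeta_i-\zeta_j|\ge|w_i-w_j|\}.\tag{B.5}$$
At most $2N\bar\eta$ teams lie outside $[-M,M]$. An interval of length $u$ therefore contains at most $CN(u+\bar\eta)$ of the $w_i$.

Call a pair *near* if $|w_i-w_j|\le2As$, and *outer* if both teams lie outside $[-M,M]$. A near pair that is not outer has $|\theta_i-\theta_j|\le CAs$. Let $d_i$ count the near partners of $i$. Lemma B.2 and $\bar\eta^2\le s$ give
$$\max_i d_i\le CN\bar\eta,\qquad\sum_id_i\le CN^2As .$$

**Pairs that are not near.** Their total mean is smaller than every power of $1/N$, by (B.5). Such a pair contributes only if its team with the larger $|\zeta_i|$ lies in $O$. Charging the pair to that team bounds the total by
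$$\sum_{i\in O}Cs|\zeta_i|\,N(s|\zeta_i|+\bar\eta)\le CNs\bar\eta\,\Xi .$$
By (A.3), except with probability $e^{-2N\bar\eta}$, this is at most $CN^2s\bar\eta^2=o(sN^{3/2})$.

**Fluctuation of the near pairs.** Their sum is $2d_i$-Lipschitz in $Y_i$. Apply the bounded differences inequality to the individual matches or Bernoulli trials, and Gaussian concentration to normal data. The variance proxy is $Cs^2\sum_id_i^2$ in each case. Except with probability $e^{-2N\bar\eta}$, the deviation from the mean is at most
$$Cs\Big(N\bar\eta\sum_id_i^2\Big)^{1/2}\le CsN^2\bar\eta\sqrt{As}\le sN^{3/2}N^{-\epsilon/4+o(1)} .$$

**The mean.** We have $\mathbb ED_{ij}=\mathbb E|Y_i-Y_j|-|w_i-w_j|$. Let $v=W_\theta'$ on $[-M-1,M+1]$, extended continuously by constants. For a standard normal $Z$, put
$$\kappa_0(t,u)=\mathbb E\big|v(t)(t-u)+s\sqrt{2v(t)}\,Z\big|-v(t)|t-u| .$$
Each outer pair contributes $O(s)$ to either $\mathbb ED$ or $\sum\kappa_0(\theta_i,\theta_j)$, for a total of $O(N^2\bar\eta^2s)$. Pairs that are not near contribute less than any power of $1/N$ to both.

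For the remaining pairs, $Y_i-Y_j$ has mean $v(\theta_i)(\theta_i-\theta_j)+O(A^2s^2)$ and variance $2s^2v(\theta_i)\{1+O(As)\}$. It is either normal or a sum of independent terms bounded by $2s^2$. A sum of independent terms bounded by $b$ is within Wasserstein distance $Cb$ of the normal law with the same mean and variance (Chen, Goldstein and Shao, 2011, Chapter 4). Hence $\mathbb ED_{ij}=\kappa_0(\theta_i,\theta_j)+O(A^2s^2)$.

The kernel $\kappa_0$ is $C$-Lipschitz and has Gaussian decay at scale $s$. Replacing the empirical measure by the histogram therefore costs $O(N^2Ash)$, and the diagonal costs $O(Ns)$. Thus
$$\mathbb ED=\frac{N^2}2\iint\kappa_0\hat f\hat f+O\{N^2s(\bar\eta^2+A^3s^2+Ah)+Ns\},$$
and the error is $o(sN^{3/2})$.

Finally, $\int(\mathbb E|x+bZ|-|x|)\,dx=b^2$, so $\int\kappa_0(t,u)\,du=2s^2$. Apply Lemma B.2 to $\kappa_0/(2s^2)$ with $\ell=s$. The resulting error is $N^2s^2N^{-1/6+o(1)}=o(sN^{3/2})$. ∎

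### B.3 Proofs of the theorems

**Proof of Theorem 3.3(a) and the first part of Theorem 3.5(i).** Lemma B.3 at $\theta^*$ gives $D(\theta^*)=N^2s^2\int f^2+o_P(\omega)$. Since $G_{\rm tab}-\widehat G=2D(\theta^*)/N^2$, this is the stated bias of the table.

We have $N\bar\eta\ge6\Delta$. By Lemmas B.1 and B.3 and Proposition A.2(iii), the same expansion holds for $D(\theta)$ outside a negligible event. Hence
$$\langle Y,q-q^*\rangle=D(\theta^*)-D(\theta)=o(\omega).\tag{B.6}$$
Only $o(N^2)$ pairs of true abilities are within $o(1)$ of each other, so (A.6) gives $\|q-q^*\|=o(N^{3/2})$. The solution $\Lambda_*$ increases with $\tau$, so it is bounded away from zero. Lemma B.1 then gives $\lambda>0$ outside a negligible event. Proposition A.3 applies with $b_N\to0$. ∎

**Proof of Theorem 4.1.** Fix $\lambda$ and a cell assignment with $n_0$ occupied cells, and normalize volume to a probability. By Lemma 3.2, the variables $k_z-1$ are then independent binomials. Cell $z$ has $n_z-1$ trials and success probability $1/(1+2\Lambda\hat f_z)$, where $\hat f_z$ is the height of the histogram on that cell. By Hoeffding's inequality, the event
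$$\Big|\mathcal N-N\int\frac{\hat f}{1+2\Lambda\hat f}\Big|>N^{8/9}+n_0$$
occupies a fraction at most $2e^{-2N^{7/9}}$ of the volume. The bound (B.4) acquires this factor, so the event has cost $3\Delta$ and is negligible.

By (A.5) we may take $n_0\le CN\eta$. Regularity gives $\|\hat f-f\|_1=2\int(f-\hat f)_+\le C\sqrt{\bar\eta}$. Together with $|\Lambda-\Lambda_*|\le C\tau\sqrt\eta$, this proves the formula for $\mathcal N$.

A regular vector has no tier larger than $2N\bar\eta$. Lemma B.2 with $\ell=s/A$ bounds the number of tied pairs by $CN^2s/A$. ∎

**Proof of Theorem 3.5(ii).** Now $\lambda=0$ and $\theta=\beta$. The bounds in the proof of Lemma B.1 hold with $\Lambda=0$, conditionally on $\tau$ and uniformly in it, with $J(0)$ in place of $J_N$. Integrate them over the hyperprior, and define $e^{-NJ_N}$ as the hyperprior mean of $e^{-NJ(0)}$. Proposition A.2 then applies.

Outside a negligible event, $\theta$ is therefore regular, (A.5) and (B.6) hold, and $\|q-q^*\|=o(N^{3/2})$. By Proposition A.2(i), we may also assume $\|\theta\|^2\le CN$.

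Put $\ell=N^{-1/2}A^{-2}$, and let $\tilde q_i$ be the sum over $j$ of $(\theta_i-\theta_j)/\ell$ clipped to $[-1,1]$. Let $n_i$ count the other teams within $\ell$ of $\theta_i$. Then $|\tilde q_i-q_i|\le n_i\le CN\bar\eta$, and $\sum_in_i\le CN^2\ell$ by Lemma B.2. It follows that
$$|\langle Y-w,\tilde q-q\rangle|\le CsAN^2\ell+CsN\bar\eta\,\Xi=o(\omega).$$
We also have
$$\operatorname{div}\tilde q=2N^2\int f^2+O(N^{11/6+o(1)}),\qquad\langle\theta,\tilde q\rangle=\tfrac12N^2\Gamma+O(N^{11/6+o(1)}).$$
The first expansion is Lemma B.2. For the second, $\langle\theta,\tilde q\rangle=R(\theta)+O(N^2\ell)$. Teams outside $[-M,M]$ contribute at most $CN^2\sqrt{\bar\eta}$ to $R(\theta)$ by Cauchy–Schwarz, and the bound on $F_\theta-F$ handles the rest.

Let $U_1$ be the standardized variable in the theorem. Integration by parts in $\theta$, given $\tau$, shows that
$$\varphi'(U_1)\frac{q^\top\nabla w\,\tilde q}\omega+\varphi(U_1)\Big\{\frac{\langle Y-w,\tilde q\rangle}{s^2}-\frac{\langle\theta,\tilde q\rangle}{\tau^2}+\operatorname{div}\tilde q\Big\}$$
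has posterior mean zero. In (T), every term is translation invariant. After multiplication by $s^2/\omega$, the expression equals $(1+o(1))\varphi'(U_1)-(U_1+o(1))\varphi(U_1)$ outside a negligible event. Its posterior second moment is at most $N^C$ with probability tending to one, by the argument used for $\|\zeta\|$ in Proposition A.2. We conclude as in Proposition A.3. ∎

## C Proofs for Tiered Leagues

Let the true tiers be $S_1,\ldots,S_K$, with sizes $n_l$. Take $\Theta=\{\theta^*\}$, and now put $\eta=As/\tau$, so that $N\eta=N^{1/2+o(1)}$.

**Lemma C.1 (Splitting a tier is unlikely).** *Let $n\asymp N$, and let $b=\lambda n$ lie in a fixed compact subset of $(0,\infty)$. Take at most $n$ independent standard normals $\xi_i$, conditioned on $|\xi_i|\le b'$, where $b/2\le b'\le b+\delta$. There is a constant $C'$ such that, for $C'N\delta\le j\le n/2$,*
$$\mathbb P\{\text{some $j$ of the $\xi_i$ have average at most }-\lambda(n-j)+\delta\}\le e^{-cj}.$$

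*Proof.* Put $t=-b+2\lambda j\le0$. The event implies $\sum_i(t-\xi_i)_+\ge j(\lambda j-\delta)$.

The density $g$ of $\xi_i$ increases strictly on $[-b',0]$ and has mass $1/2$ there. Hence
$$\mathbb E(t-\xi_i)_+\le(t+b')_+^2\int_0^1(1-u)\,g(-b'+ub')\,du\le(1-c)\frac{(t+b')_+^2}{4b'} .$$
The second step is Chebyshev's integral inequality, which is uniformly strict for $b'$ in a compact set. The last fraction increases with $b'$. The mean of the sum is therefore at most $(1-c)(2\lambda j+\delta)^2/(4\lambda)$.

For large $C'$, the ratio $\delta/(\lambda j)$ is small. The threshold then exceeds the mean by at least $c\lambda j^2/2$, and each summand lies in $[0,3\lambda j]$. The multiplicative Chernoff bound gives the result. ∎

**Lemma C.2.** *The hypotheses of Proposition A.2 hold with $\Delta=CN\eta$. Outside a negligible event, $\lambda>0$ and all but $CN\eta$ members of each $S_l$ share one tier of $\theta$.*

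*Proof.* Divide $\beta$, $\theta$, $\theta^*$ and $\lambda$ by $\tau$. Then $\beta$ is standard normal, the tolerance in $\mathcal A_k$ is $C_0\eta$, and the true gaps are at least $c/\tau\gg\eta$.

Let $\mu_l$ be the value of $\theta^*+\lambda q^*$ on $S_l$. Put $b_l=\lambda n_l$ and $\varpi(b)=\mathbb P(|Z|\le b)$, and define
$$J(\Lambda)=\frac1N\sum_ln_l\{\mu_l^2/2-\log\varpi(b_l)\},\qquad J_N=\min_{\Lambda>0}J(\Lambda).$$
Uniformly in $N$, this function is bounded and Lipschitz on compact subsets of $(0,\infty)$, and it diverges at $0$ and at $\infty$. So $J_N\le C$, and the minimizer lies in a fixed compact set.

**Lower bound.** Take $\Lambda$ within $1/N$ of the minimizer. We use Rado's description of the permutohedron (see Postnikov, 2009). A zero-sum vector in $\mathbb R^n$ lies in $\lambda\sum_{i<j}[-1,1](e_i-e_j)$ if and only if every $j\le n/2$ of its coordinates have average at most $\lambda(n-j)$ in absolute value.

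Condition the $\beta_i$, $i\in S_l$, on $|\beta_i|\le b_l-C''\eta$. This event has probability at least $\varpi(b_l)^{n_l}e^{-CN\eta}$. The average of the conditioned variables is bounded, symmetric and unimodal. It therefore lies in $[-\eta,\eta]$ with probability at least $c\eta$.

When it does, the centered vector satisfies Rado's inequalities for $j\le C'N\eta$ automatically, provided $C''$ is large. By Lemma C.1 with $\delta=\eta$, and by symmetry, the probability that the average lies in $[-\eta,\eta]$ and one of the other inequalities fails is at most $2Ne^{-cN\eta}=o(\eta)$. Unconditionally, the centered vector thus satisfies all the inequalities with probability at least $\varpi(b_l)^{n_l}e^{-CN\eta}$.

Under the unconditioned Gaussian law, the average of $\beta$ over $S_l$ is independent of the centered vector. It lies within $N^{-2}$ of $\mu_l$ with probability at least $N^{-C}e^{-n_l\mu_l^2/2}$. If both events occur for every $l$, then (A.1) gives $\|\theta-\theta^*\|_\infty\le N^{-2}$.

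By (A.2), this neighborhood of $\theta^*$ has prior probability at least $e^{-NJ_N-CN\eta}$. The KL divergence from $p_{\theta^*}$ is bounded on it. This proves (A.4).

**Upper bound.** Fix $\lambda$ and the exceptional set $E$ in $\mathcal A_k$, for which there are at most $(N+1)^k$ choices. Put $\delta=C(1+\Lambda)(\eta+k/N)$, and $\xi_i=\beta_i-\mu_l$ for $i\in S_l\setminus E$. Nonexceptional teams in different true tiers are correctly ordered. Hence (A.1) gives three facts:

1. $|\xi_i|\le b_l+\delta$.
2. The average of $\xi$ over $S_l\setminus E$ lies in $[-\delta,\delta]$.
3. If $j$ members of $S_l\setminus E$ have abilities strictly below all its other members, their $\xi_i$ have average at most $-\lambda(n_l-j)+\delta$. The mirror statement holds for members strictly above.

By fact 2,
$$\sum_{i\notin E}\beta_i^2\ge\sum_{i\notin E}\xi_i^2+\sum_ln_l\mu_l^2-CN(1+\Lambda)\delta .$$
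In (T) this remains true after any common translation of the $\beta_i$, because $\sum_ln_l\mu_l=0$. Integrate the exceptional coordinates over their range $[-CN,CN]$ and use fact 1. The $\gamma^\sharp$-mass is at most
$$(CN)^k\exp\Big\{-\frac12\sum_ln_l\mu_l^2+CN(1+\Lambda)\delta\Big\}\prod_l\varpi(b_l+\delta)^{|S_l\setminus E|}.\tag{C.1}$$
Any further restriction on the $\xi_i$ multiplies this bound by its probability under independent truncated normals.

Since $\delta=o(1+\Lambda)$, the bound is at most $(CN)^ke^{-N(J_N+1)}$ for $\Lambda$ outside a sufficiently large compact subset of $(0,\infty)$. That event, which includes $\lambda=0$, has cost $3\Delta$. Inside the compact set, (C.1) is at most $\exp(-NJ_N+CN\eta+CAk)$. So the whole space has cost $0$.

Suppose now that every tier of $\theta$ misses more than $3j_0$ members of some $S_l$, and that $j_0\ge\max(k,C'N\delta)$. Consider the tier containing the median member of $S_l\setminus E$. Some number $j\in[j_0,n_l/2]$ of the members lie strictly below it, or strictly above it. Fact 3 and Lemma C.1 supply an extra factor $CNe^{-cj_0}$.

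If instead $j_0<\max(k,C'N\delta)$, then $j_0\le C(N\eta+k)$. The factor $e^{-cj_0}$ can then be inserted by enlarging $C$. In either case the mass is at most $\exp(-NJ_N+CN\eta+CAk-cj_0)$, with $C$ independent of $j_0$. Taking $j_0=3\Delta/c$ completes the proof. ∎

**Proof of Theorems 3.3(b) and 4.2.** Return to the original scale. By (A.5), outside a negligible event,
$$\|w(\theta)-w(\theta^*)\|_\infty\le2As+s\sqrt{50\Delta}\to0 .$$
The values of $w(\theta^*)$ on different tiers are separated by a constant. So $w(\theta)$, and hence $\theta$, strictly and correctly orders all teams in different true tiers. Together with Lemma C.2, this proves the statements about tiers.

Correct ordering gives $\langle w(\theta^*),q-q^*\rangle=0$. Lemma C.2 gives $\|q-q^*\|_1\le CN^2\eta$, and hence $\|q-q^*\|=o(N^{3/2})$. Moreover,
$$|\langle Y,q-q^*\rangle|\le\|Y-w(\theta^*)\|_\infty\|q-q^*\|_1\le CAsN^2\eta\le C\,\frac{(\log N)^2}\tau\,\omega .$$
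Apply Proposition A.3 with $b_N=C(\log N)^2/\tau$. Its first conclusion gives the rate in Theorem 4.2, and its second gives Theorem 3.3(b). ∎

**Proof of the second part of Theorem 3.5(i).** By (B.5), $D(\theta^*)$ is at least the sum of $|Y_i-Y_j|$ over truly tied pairs. There are at least $cN^2$ such pairs. By the normal approximation used in Lemma B.3, each term has mean at least $cs$. The concentration bound used there shows that the sum fluctuates by $O_P(sN^{3/2})$. Therefore $G_{\rm tab}-\widehat G\ge cs\asymp\sqrt N\,\mathrm{se}$ with probability tending to one. ∎
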